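\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}

\title{Short Proofs for System Design against No-Regret Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a problem of Dinh, Bishop and Tran-Thanh: the column player of a repeated zero-sum game chooses the payoff matrix, and wants a no-regret row player to adopt a given mixed strategy. Their solution constructs a matrix in which the target should be the row player's only minimax strategy, and then steers him towards it. We prove the design theorem in a few lines, for all support sizes at once. The proof uses no linear programming and no rank argument, only the fact that one probability vector cannot dominate another. The matrices as originally printed give uniqueness exactly when the target is fully mixed. In that case ours are the same matrices. For all other targets the printed statement is false, and deleting one term repairs it. We also derive the steering theorem from a single regret inequality.
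\end{abstract}

\section{Introduction}

Consider a system designer who plays a zero-sum game repeatedly against a learning agent. She picks the columns and, before play starts, the payoff matrix. The agent picks the rows using a no-regret algorithm. Dinh, Bishop and Tran-Thanh~\cite{DBT}, motivated by shared resources and security games, asked how she can bring the agent to a mixed strategy $x^*$ of her choice. They split the task in two.

\textbf{Games with a unique minimax solution.} The matrix should have $x^*$ as its only minimax row strategy. Theorems~3 and~4 of~\cite{DBT} propose such matrices, according to whether the designer's own strategy has a support of the same size as that of $x^*$ or a larger one. The argument passes through the Karush--Kuhn--Tucker conditions, a uniqueness criterion for linear programs~\cite{Man}, an infeasibility lemma and four cases.

\textbf{Last round convergence in zero-sum games.} The agent's actual strategy, and not just its time average, should come close to $x^*$. Theorem~6 of~\cite{DBT} achieves this against every \emph{stable} no-regret algorithm by means of the LRCA algorithm of~\cite{LRCA}.

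\subsection{Main Contributions}

1. Our main contribution is a short proof of the design theorem (Theorem~\ref{thm:design}). Column $j$ charges the row player in proportion to his shortfall $x^*_j-x_j$, and every strategy $x\neq x^*$ falls short somewhere. This observation replaces all the machinery listed above.

2. We show that the statement needs a correction. Theorems~3 and~4 of~\cite{DBT} are false as printed whenever $x^*$ has a zero coordinate (Proposition~\ref{prop:printed}). Theorem~\ref{thm:design} proves them verbatim in every case in which they are true. In the remaining cases it gives the same conclusion under the same hypotheses, after a term $-z$ is deleted from the rows outside the support of $x^*$.

3. We prove Theorem~6 of~\cite{DBT} in full, in a quantitative form (Theorem~\ref{thm:lrca}). Here the idea is that of the original proof; we only make it direct. The two theorems combine into an explicit bound on the time needed to reach a neighbourhood of $x^*$ (Corollary~\ref{cor:steer}).

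\subsection{Related Work}

The construction of matrix games with prescribed solutions goes back to Bohnenblust, Karlin and Shapley~\cite{BKS}, so the existence of such games is classical; see also Nagarajan, Balduzzi and Piliouras~\cite{NBP}. The simplest earlier treatment of mixed targets known to us is that of Wu \emph{et al.}~\cite{Wu}. For supports of equal size they give an extended rock-paper-scissors game with a prescribed unique equilibrium (their Lemma~4). They certify it through a general characterisation of uniqueness (their Lemma~2), which requires strict slack outside the supports and the invertibility of a bordered matrix. Our proof needs neither a characterisation nor an invertibility check, and it allows unequal supports. Proposition~\ref{prop:variants}(a) shows that it also yields uniqueness for both players. Han \emph{et al.}~\cite{Han} treat pure targets with payoffs restricted to a finite set.

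The matrix we use is that of~\cite{DBT}, apart from the correction. The comparison of probability vectors is folklore: it is how one sees that the uniform distribution is the only optimal strategy for the identity matrix. What we add is that this comparison is the whole proof once the matrix is written suitably.

On the dynamic side, LRCA is due to Dinh \emph{et al.}~\cite{LRCA}, who analyse it against several specific algorithms and also discuss stability. An extended abstract by the authors of~\cite{DBT} appeared as~\cite{BDT}. Our numbering and our correction refer to the arXiv paper~\cite{DBT}.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb{R}^n$, $\one$ for the all-ones vector, $e_j$ for a unit vector and $\delta_{ij}$ for the Kronecker symbol. Vector inequalities are coordinatewise. In the game $A\in\mathbb{R}^{n\times m}$, the row player chooses $x\in\Delta_n$, the column player chooses $y\in\Delta_m$, and the row player pays $x^TAy$. His worst-case payment is $f(x)=\max_j (x^TA)_j$.

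A pair of strategies $(x^*,y^*)$ is a \emph{minimax solution}, and $v$ is the \emph{value}, if
\begin{equation}\label{eq:saddle}
x^{*T}A\le v\one^T \qquad\text{and}\qquad Ay^*\ge v\one .
\end{equation}
In that case $f(x)\ge x^TAy^*\ge v\ge f(x^*)$ for every $x\in\Delta_n$. So the minimax row strategies, that is, the minimisers of $f$, are exactly those with $x^TA\le v\one^T$. Likewise, the minimax column strategies are those with $Ay\ge v\one$.

\section{Problem Setting}

The designer is given $x^*\in\Delta_n$ and selects any $y^*\in\Delta_m$ whose support is at least as large. After relabelling the actions, the supports of $x^*$ and $y^*$ are $[k]$ and $[l]$, with $k\le l$. She then fixes $A$. In round $t$ the row and column players choose $x_t$ and $y_t$, and observe $Ay_t$ and $x_t^TA$ respectively.

\begin{defn}
The row player's regret is $\Reg_T=\max_{x\in\Delta_n}\sum_{t=1}^T (x_t-x)^TAy_t$. His algorithm is \emph{no-regret} if $\limsup_{T}\Reg_T/T\le0$ whatever the column player does.
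\end{defn}

Given $\delta>0$, the designer succeeds if the final iterate satisfies $\|x_T-x^*\|_2\le\delta$.

\section{Designing Games with a Unique Minimax Solution}

\begin{theorem}\label{thm:design}
Let $x^*\in\Delta_n$ and $y^*\in\Delta_m$ have supports $[k]$ and $[l]$, with $k\le l$. For any $v\in\mathbb{R}$ and $w>0$, define $A\in\mathbb{R}^{n\times m}$ by
\[
A_{ij}=\begin{cases} v+w\,\dfrac{x^*_j-\delta_{ij}}{y^*_j} & \text{if } j\le k,\\[2mm] v & \text{if } j>k.\end{cases}
\]
Then $(x^*,y^*)$ is a minimax solution with value $v$, and $x^*$ is the only minimax strategy of the row player.
\end{theorem}

\begin{proof}
The entry $(Ay^*)_i$ equals $v$ for $i\le k$ and $v+w$ for $i>k$. For $x\in\Delta_n$,
\begin{equation}\label{eq:key}
(x^TA)_j=v+w\,\frac{x^*_j-x_j}{y^*_j}\qquad (j\le k).
\end{equation}
Thus $x^{*T}A=v\one^T$, and~\eqref{eq:saddle} holds. If $x\ne x^*$, then $x_j<x^*_j$ for some $j$, because both vectors sum to $1$. This $j$ lies in the support $[k]$, so~\eqref{eq:key} gives $(x^TA)_j>v$, and $x$ is not minimax.
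\end{proof}

That is the entire proof. The rest of this section compares the statement with~\cite{DBT} and records some by-products.

Column $j\le k$ of $A$ has the diagonal entry $a_j=v-w(1-x^*_j)/y^*_j$, and its other entries all equal $\alpha_j=v+wx^*_j/y^*_j$. These are the numbers $a_j,\alpha_j$ of~\cite{DBT}. For their Theorem~3 ($l=k$) take $w=z$. For their Theorem~4 ($l>k$) take $w=v\bar y-v_1$, where $\bar y=\sum_{j>k}y^*_j$ and $0<v_1<v\bar y$. In both theorems
\[
z=w/Y,\qquad\text{where } Y=\sum_{j\le k}y^*_j .
\]
Let $A^\theta$ be obtained from $A$ by subtracting $\theta$ from each entry with $i>k$ and $j\le k$. The matrix printed in both theorems is $A^z$. If $k=n$ there are no such entries, so Theorem~\ref{thm:design} proves both as printed. If $k<n$, the choice $\theta=z$ is exactly where uniqueness is lost.

\begin{proposition}\label{prop:printed}
Let $k<n$ and $0\le\theta\le z$. Then $(x^*,y^*)$ is a minimax solution of $A^\theta$ with value $v$, and $x^*$ is the only minimax row strategy if and only if $\theta<z$.
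\end{proposition}

\begin{proof}
Only rows $i>k$ have changed, and they satisfy $(A^\theta y^*)_i=v+w-\theta Y\ge v$. So~\eqref{eq:saddle} still holds. For $x\in\Delta_n$ put $s=\sum_{i>k}x_i$. By~\eqref{eq:key}, $x$ is minimax if and only if
\[
x_j\ge x^*_j-\theta s\,y^*_j/w\qquad\text{for all } j\le k .
\]
Summing these inequalities gives $s\le\theta s/z$. If $\theta<z$, this forces $s=0$, hence $x\ge x^*$ and $x=x^*$. If $\theta=z$, take a small $s>0$, and set $x_j=x^*_j-sy^*_j/Y$ for $j\le k$, $x_{k+1}=s$, and all other coordinates to zero. This is a second minimax strategy.
\end{proof}

For example, let $x^*=(\frac12,\frac12,0)$ and $v=2$. Theorem~3 of~\cite{DBT} with $y^*=(\frac12,\frac12,0)$ and $z=1$, and Theorem~4 with $y^*=(\frac14,\frac14,\frac12)$ and $v_1=\frac12$, both produce the matrix on the left. Theorem~\ref{thm:design} produces the one on the right.
\[
A^z=\begin{bmatrix}1&3&2\\3&1&2\\2&2&2\end{bmatrix},\qquad\qquad
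A=\begin{bmatrix}1&3&2\\3&1&2\\3&3&2\end{bmatrix}.
\]
The third row of $A^z$ is a minimax strategy different from $x^*$. The error lies in Lemma~2 of~\cite{DBT}, whose proof asserts that a certain ratio $\tilde x$ is less than $1$. For the direction $(-\frac12,-\frac12,1)$ that ratio is $2$.

The uniqueness argument in Theorem~\ref{thm:design} uses only the first $k$ columns, so the others are free for further purposes.

\begin{proposition}\label{prop:variants}
The conclusions of Theorem~\ref{thm:design} survive each of the following changes to $A$.
\begin{enumerate}
\item[(a)] If $l=k$, subtract $w$ from all entries with $j>k$. Then $y^*$ is also the only minimax column strategy.
\item[(b)] If $l>k$, subtract $w/\bar y$ from all entries with $i,j>k$. Then $Ay^*=v\one$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), $Ay^*$ is unchanged and $x^{*T}A$ does not increase. In (b), $x^{*T}A$ is unchanged, and $(Ay^*)_i$ drops from $v+w$ to $v$ for $i>k$. So~\eqref{eq:saddle} and~\eqref{eq:key} hold in both cases, and the proof of Theorem~\ref{thm:design} applies.

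Now let $y$ be minimax in (a). Since $x^{*T}Ay\ge v$, it is supported in $[k]$. With $r_j=y_j/y^*_j$, the condition $(Ay)_i\ge v$ for $i\le k$ reads $r_i\le\sum_{j\le k}x^*_jr_j$. No $r_i$ exceeds this average, whose weights are positive, so all the $r_i$ are equal. Hence $y=y^*$.
\end{proof}

Finally, \eqref{eq:key} gives $x^*_j-x_j\le y^*_j(f(x)-v)/w$ for $j\le k$. The matrices of Theorem~\ref{thm:design} and Proposition~\ref{prop:variants} therefore satisfy
\begin{equation}\label{eq:error}
\|x-x^*\|_2\le\|x-x^*\|_1=2\sum_{j\le k}\max(x^*_j-x_j,0)\le\frac{2}{w}\bigl(f(x)-v\bigr)\qquad(x\in\Delta_n).
\end{equation}

\section{Last Round Convergence in Two-Player Zero-Sum Games}

Now let $A$ be any matrix with a minimax solution $(x^*,y^*)$ and value $v$. Put $c=\max(n/4,2)$ and $g_t=f(x_t)-v\ge0$. The algorithm LRCA~\cite{LRCA} plays
\[
y_t=\begin{cases} y^* & \text{if $t$ is odd},\\ (1-\lambda_t)y^*+\lambda_te_{j_t} & \text{if $t$ is even},\end{cases}
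\]
where $\lambda_t=g_{t-1}/c$ and $j_t$ maximises $(x_{t-1}^TA)_j$. As is implicit in~\cite{DBT}, the mixing weights must satisfy $\lambda_t\le1$. This is automatic when the entries of $A$ lie in $[0,1]$, the setting of~\cite{LRCA}. Our matrices have this property for $v=\frac12$ and $w\le\frac12\min_{j\le l}y^*_j$.

\begin{defn}[\cite{DBT}]
The row player's algorithm is \emph{stable} if $x_{t+1}=x_t$ whenever $y_t=y^*$.
\end{defn}

\begin{theorem}\label{thm:lrca}
If LRCA is played against a stable algorithm, then for every even $T$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T g_t^2\le 2c\,\Reg_T .
\end{equation}
If the algorithm is also no-regret, then for every $\epsilon>0$ there are arbitrarily large $t$ with $\Reg_t/t\le\epsilon^2/n$ and $f(x_t)-v\le\epsilon$.
\end{theorem}

\begin{proof}
By~\eqref{eq:saddle}, the fixed strategy $x^*$ would pay at most $v$ in each round. The row player pays at least $v$ in an odd round. In an even round $x_t=x_{t-1}$, so he pays at least
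\[
(1-\lambda_t)v+\lambda_t(v+g_{t-1})=v+\frac{g_{t-1}^2+g_t^2}{2c}.
\]
Summing gives~\eqref{eq:regret}. For a no-regret algorithm it follows that only $o(T)$ of the first $T$ rounds have $g_t>\epsilon$, while $\Reg_t/t\le\epsilon^2/n$ for all large $t$.
\end{proof}

The second assertion contains Theorem~6 of~\cite{DBT}. As in that paper, the designer can stop steering once the gap $g_t$, which she observes, is small enough.

\begin{corollary}\label{cor:steer}
Let $A$ be a matrix from Theorem~\ref{thm:design} or Proposition~\ref{prop:variants}. Let the designer run LRCA until the first odd round with $g_t\le w\delta/2$, and play $y^*$ from then on. If the row player is stable, and $T$ is even with $\Reg_T/T\le w^2\delta^2/(8c)$, then $\|x_t-x^*\|_2\le\delta$ for all $t\ge T$.
\end{corollary}

\begin{proof}
If she has not switched by round $T$, then by stability $g_t>w\delta/2$ for every $t\le T$, contradicting~\eqref{eq:regret}. At the switch, \eqref{eq:error} puts $x_t$ within $\delta$ of $x^*$, and stability keeps it fixed.
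\end{proof}

We close by recalling why stability is natural~\cite[Theorem~7]{DBT}. Follow the Regularized Leader chooses $x_t$ to minimise $x^T\sum_{s<t}Ay_s+R(x)$ over $\Delta_n$, for a fixed regulariser $R$ and a fixed tie-breaking rule. If $Ay^*=v\one$, a round of $y^*$ only adds a constant to this objective, so the algorithm is stable. The identity $Ay^*=v\one$ holds whenever $x^*$ is fully mixed, since $Ay^*\ge v\one$ and $x^{*T}Ay^*=v$. By Proposition~\ref{prop:variants}(b), the designer can also arrange it for any other target, without losing uniqueness, provided $m>k$.

\section{Conclusion}

The design theorem rests on the identity~\eqref{eq:key}, which makes each of the first $k$ columns test one coordinate of the row player's strategy. The same identity shows when the matrices printed in~\cite{DBT} fail, and bounds the distance to the target by the gap that the designer observes. Together with the regret inequality~\eqref{eq:regret}, it gives a self-contained solution of the design problem against stable no-regret algorithms.

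\end{document}
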